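Claude

*Autonomous unpublished manuscript*

*Article*

# Screening in Davies–Bouldin Sparse Clustering: A Counterexample and a Short Proof for Accurate Partitions

**Abstract**

A sparse clustering method is screening consistent if it retains every informative variable with probability tending to one. Arjdal, Alahiane, Elharfaoui and Rachdi state this property for their mixed-type method ExSC-$\tau\theta$. We show that their theorem is false as stated, so it has no proof at full strength. In a four-variable model satisfying all its hypotheses, both the maximizer of the objective and the published algorithm can discard the only informative continuous variable. We then prove two corrected statements from two elementary lemmas. Both keep the original conditions on the sparsity bounds and the dimension, and weaken the condition on signal strength. Both assume fixed signal distributions, boundedly many levels and nondegenerate categorical dispersions. The first gives screening at every partition with a sufficiently small error rate, provided that there are two clusters or the asymmetry parameter is near $1/2$. The second assumes two clusters and one sufficiently separated continuous variable. It gives screening for the maximizer over partitions whose cluster proportions and categorical dispersions are bounded below.

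**Keywords:** sparse clustering; mixed-type data; screening consistency; Davies–Bouldin index; counterexample

**MSC:** 62H30; 62F12

## 1. Introduction

When a dataset has many variables, often only a few of them distinguish its groups. Sparse clustering estimates a partition together with a weight for each variable, and sets many of the weights to zero. A basic requirement is that no informative variable be lost. This is delicate because the partition used to score the variables is chosen from the same data.

### 1.1. The Screening Claim

The ExSC-$\tau\theta$ method of Arjdal et al. [1] scores continuous, ordinal and nominal variables by ratios of between-cluster to within-cluster dispersion. Theorem 1 of [1] asserts that all informative variables receive positive weight with probability tending to one. Its hypotheses concern the sparsity bounds, the signal strength and the dimension.

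### 1.2. Research Gap and Contributions

Our aim was a simpler proof of that theorem at full strength. That aim cannot be met, because the theorem is false. We prove three results instead. The two positive ones need restrictions that are absent from [1].

First, we give a counterexample in fixed dimension (Theorem 1). The maximizer of the objective fails with probability tending to one. So does the algorithm when its $k$-means steps are solved exactly. With randomly started Lloyd iterations, the failure probability stays bounded away from zero.

Second, we prove screening at all partitions with a sufficiently small error rate (Theorem 2). The result covers all three variable types, and the number of noise variables may be $e^{o(n)}$. It assumes fixed signal distributions, boundedly many levels and nondegenerate categorical dispersions. With more than two clusters, the asymmetry parameter must also be near $1/2$.

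Third, in the same setting with two clusters and one sufficiently separated continuous variable, we remove the assumption on the error rate (Theorem 3). If cluster proportions and categorical dispersions are constrained from below, the maximizer is accurate and retains every informative variable.

### 1.3. Organization of the Paper

Section 2 discusses earlier work. Section 3 defines the method and restates the claim. Section 4 gives the results, and Section 5 concludes. The proofs are in Appendix A.

## 2. Related Work

### 2.1. Sparse Clustering

The weight constraints and their solution by soft-thresholding are due to Witten and Tibshirani [2]. The closest earlier screening result is that of Chang et al. [3], for sparse $k$-means under Gaussian mixtures. To our knowledge, the two-sided condition on the sparsity bound originates there. Wang et al. [4] introduced the variable-wise Davies–Bouldin score for mixed-type data, on which [1] builds. We make no claim about the proofs in [3,4]. The principle that thresholding succeeds once signal and noise scores are separated is familiar; see [3] and [5, Section 7.2.1].

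### 2.2. Degenerate Optima and Standardization

Criteria that divide by an estimated variance can favor tiny clusters. The classical example is the normal mixture likelihood, which Hathaway [6] repaired by a constraint. Theorem 3 follows the same idea. Kim and Lim [7] also bound cluster masses from below, in their risk analysis of sparse clustering with general distances. The second mechanism in our counterexample, that standardization can obscure clusters, is known empirically [8].

### 2.3. Positioning

We know of no earlier counterexample to the theorem of [1], and we use none of that paper's lemmas. Our Lemma 1 adapts a standard curvature argument on the Euclidean ball, used for example in sparse principal component analysis [9]. Our Lemma 2 compares cluster averages with class averages. It is uniform over categorical dissimilarities, so the estimated ordinal scores need no separate analysis.

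## 3. Methodology

There are $n$ independent observations of $p$ continuous, $r$ ordinal and $q$ nominal variables. Put $N=p+r+q$. Continuous and ordinal variables are called *metric*. Ordinal and nominal variables are called *categorical*.

### 3.1. Dissimilarities and Scores

For a metric variable $j$, let $u$ be the value of observation $i$ minus that of observation $i'$, with ordinal levels replaced by their estimated numerical scores. Given $\tau\in(0,1)$, the dissimilarity $d_{ii',j}$ is $2\tau u^2$ if $u>0$ and $2(1-\tau)u^2$ otherwise.

For a nominal variable, each of two levels induces an empirical conditional law on every other nominal variable. The dissimilarity of the two levels is the total variation distance between these laws, averaged over the other nominal variables.

At $\tau=1/2$, each categorical variable therefore has a symmetric nonnegative *table* $\delta_j$ of dissimilarities between levels, with zero diagonal. Let $\|\delta_j\|$ be its largest entry.

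For a partition $C=(C_1,\dots,C_K)$ with sizes $n_k\ge2$, let $\sigma_{kj}$ be the average of $d_{ii',j}$ over ordered pairs of distinct members of $C_k$. Let $\theta_{kk'j}$ be its average over $C_k\times C_{k'}$. The score of variable $j$ is

$$
\alpha_j(C,\tau)=\frac1K\sum_{k=1}^K\max_{k'\ne k}\frac{\theta_{kk'j}}{\sigma_{kj}+\sigma_{k'j}},\qquad \alpha_j(C):=\alpha_j(C,\tfrac12). \tag{1}
$$

Standardizing a variable does not change its score. Neither $\sigma_{kj}$ nor $\theta_{kk'j}+\theta_{k'kj}$ depends on $\tau$. Also, passing from $1/2$ to $\tau$ multiplies each dissimilarity by a factor within $|2\tau-1|$ of one. Hence

$$
\alpha_j(C,\tau)=\alpha_j(C)\ \text{ if }K=2,\qquad |\alpha_j(C,\tau)-\alpha_j(C)|\le|2\tau-1|\,\alpha_j(C)\ \text{ for all }K. \tag{2}
$$

For a continuous variable with cluster means $\bar x_{kj}$ and cluster variances $v_{kj}$, at $\tau=1/2$,

$$
\theta_{kk'j}=v_{kj}+v_{k'j}+(\bar x_{kj}-\bar x_{k'j})^2,\qquad \sigma_{kj}=\frac{2n_k}{n_k-1}v_{kj}. \tag{3}
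$$

When $K=2$, this gives

$$
\alpha_j(C)\le\frac{1+T_j}{2},\qquad T_j:=\frac{(\bar x_{1j}-\bar x_{2j})^2}{v_{1j}+v_{2j}}, \tag{4}
$$

with equality up to a factor $1+O(1/\min_k n_k)$.

### 3.2. Objective Function and Algorithm

Let $W_s=\{w\ge0:\|w\|_2\le1,\ \|w\|_1\le s\}$. The objective of [1] is

$$
F(C,w,z,\tau)=\sum_{j\text{ metric}}w_j\alpha_j(C,\tau)+\sum_{j\text{ nominal}}z_j\alpha_j(C),\qquad w\in W_{s_w},\ z\in W_{s_z}. \tag{5}
$$

Algorithm 1 of [1] standardizes the continuous variables and starts from constant unit vectors $w$ and $z$. It repeats the following steps until the weights stabilize.

1. Run $k$-means with the columns multiplied by the square roots of their weights. Nominal variables are dummy-coded.
2. In each block, soft-threshold the score vector $a$ to $y=(a-\lambda)_+$ and use the weights $y/\|y\|_2$. Here $\lambda\ge0$ makes their $\ell_1$ norm equal to the bound $s$, or $\lambda=0$ if that constraint is inactive.
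3. Update $\tau$.

Step 2 maximizes (5) over the weights, since it attains the bound $a\cdot w\le\lambda s+\|y\|_2$, valid on $W_s$. Step 1 optimizes a different criterion from (5). The theorem of [1] identifies the maximizer of (5) with the output of the algorithm, so we treat both readings.

### 3.3. Data-Generating Model

The class $\phi_i$ of observation $i$ equals $k$ with probability $\pi_k>0$. The classes form the partition $C^*$. Continuous variables satisfy $x_{ij}=\mu_{\phi_ij}+e_{ij}$, where the $e_{ij}$ are independent standard normal variables, independent of the classes. A categorical variable has level probabilities $p_{kj}$ in class $k$.

Noise variables have $\mu_{kj}=0$, or uniform $p_{kj}$, for all $k$. A continuous signal has two unequal class means. A categorical signal has two class laws at total variation distance at least $0.6$. Let $S$ and $S'$ be the sets of metric and nominal signals, of sizes $m,m'\ge1$.

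We keep $K$, $\pi$, the signal distributions and a bound $L$ on the number of levels fixed as $n\to\infty$. The number of noise variables may grow. The abbreviation *w.h.p.* means with probability tending to one.

### 3.4. Population Scores and Hypotheses

For a continuous variable put $\bar\theta_{kk'j}=2+(\mu_{kj}-\mu_{k'j})^2$. For a categorical variable put $\bar\theta_{kk'j}=p_{kj}^\top\delta_jp_{k'j}$. In both cases let $\bar\sigma_{kj}=\bar\theta_{kkj}$ and

$$
B_{kj}=\max_{k'\ne k}\frac{\bar\theta_{kk'j}}{\bar\sigma_{kj}+\bar\sigma_{k'j}}-\frac12,\qquad A_j=\frac12+\frac1K\sum_kB_{kj}.
$$

Thus $A_j$ is the population score, and $A_j=1/2$ for noise variables.

Set $\beta_{kj}=4B_{kj}$ for metric variables and $\beta_{kj}=2B_{kj}$ for nominal variables. These are the strengths (37) and (38) of [1]. That paper defines no class means for ordinal variables, and our definition is the scale-free extension of its formula to them.

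Let $\bar\alpha_j=(2K)^{-1}\sum_k\beta_{kj}$. Let $\xi_1,\xi_2$ be the minimum and maximum of $\beta_{kj}$ over all $k$ and $j\in S$. Define $\xi_3,\xi_4$ likewise over $S'$. These extrema must be taken over signals, since [1] requires $\xi_1,\xi_3>0$.

Write $R(u)=\|u\|_1/\|u\|_2$, and subtract scalars from vectors coordinatewise. The hypotheses (40)–(44) of [1] are:

- **(H1)** $R(\bar\alpha_S-\xi_1/4)\le s_w\le R(\bar\alpha_S)$ and $R(\bar\alpha_{S'}-\xi_3/4)\le s_z\le R(\bar\alpha_{S'})$.
- **(H2)** $m^2\le\dfrac{\xi_1^4}{2048\,\xi_2^2(1+\xi_2)\ln K}$ and $m'^2\le\dfrac{\xi_3^4}{2048\,\xi_4^2(1+\xi_4)\ln K}$.
- **(H3)** $\ln N=o(n)$.

We say that $(w,z)$ *screens* if $w_j>0$ on $S$ and $z_j>0$ on $S'$.

**Claim** ([1, Theorem 1])**.** *Under (H1)–(H3), the estimated weights $(\hat w,\hat z)$ screen w.h.p.*

## 4. Theoretical Properties

### 4.1. Failure of the Claim

Let $K=2$ and $\pi=(\varepsilon,1-\varepsilon)$. Take one continuous signal and one continuous noise variable:

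$$
x_{i1}=\frac{\mathbf 1\{\phi_i=1\}}{\sqrt{\varepsilon(1-\varepsilon)}}+e_{i1},\qquad x_{i2}=e_{i2}. \tag{6}
$$

Add two identical nominal signals $x_{i3}=x_{i4}$, independent of the $e_{ij}$. Their level probabilities are $(1-2\varepsilon,\varepsilon,\varepsilon)$ in class 1 and $(\varepsilon,1-2\varepsilon,\varepsilon)$ in class 2. Set $s_w=1$ and $s_z=\sqrt2$.

The model of [1] permits dependence between nominal variables. They are included only so that every hypothesis has content, and the failure persists if they are deleted.

**Theorem 1** (Counterexample)**.** *For every sufficiently small fixed $\varepsilon>0$, this model satisfies (H1)–(H3) as soon as all three levels have been observed. Nevertheless:*

*(a) W.h.p., every maximizer of (5) has $\hat w=(0,1)$.*

*(b) If Step 1 is solved exactly, the algorithm returns $\hat w=(0,1)$ w.h.p.*

*(c) Suppose Step 1 keeps the best of a fixed number of Lloyd runs, each started from two randomly chosen observations. Then $\liminf_n\mathbb P(\hat w=(0,1))>0$.*

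**Remark 1** (The published argument)**.** Three steps in [1] fail. Its Lemma A1 is applied to all partitions, but its proof assumes clusters of size proportional to $n$, each drawn from one class. Its union bound counts at most $K^{(n+2)/2}$ partitions, although there are $2^{n-1}-1$ when $K=2$. Its Lemma 2 asserts a fixed gap between the optimum and all other feasible weights, which contradicts continuity.

### 4.2. Stability of Weights and Scores

The positive results use two further conditions.

- **(H2′)** $\xi_1>16\sqrt m$ and $\xi_3>8\sqrt{m'}$.
- **(H4)** For a fixed $\kappa>0$, every categorical $j$ and all $k\ne k'$ satisfy $\bar\sigma_{kj}+\bar\sigma_{k'j}\ge\kappa\|\delta_j\|>0$.

Condition (H2′) is weaker than (H2), which forces $\xi_1\ge2048m^2\ln2$ and $\xi_3\ge2048m'^2\ln2$. Condition (H4) keeps the population denominators away from zero. It holds for all nonzero tables if every level probability is at least $\sqrt\kappa$. Since the tables depend on the data, conditions involving them need only hold w.h.p.

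**Lemma 1** (Stability of the support)**.** *Let the vector $b$ vanish outside a set $S$ of size $m$. Suppose that $b_j\ge2\gamma$ on $S$, where $\gamma>2\sqrt m$, and that $R(b_S-\gamma)\le s\le R(b_S)$. If $|a_j-\frac12-b_j|\le1$ for all $j$, then every maximizer of $a\cdot w$ over $W_s$ is positive on $S$.*

Apply this with $b_j=A_j-\frac12$. In the metric block, $b=\bar\alpha/2$ and we take $\gamma=\xi_1/8$. In the nominal block, $b=\bar\alpha$ and we take $\gamma=\xi_3/4$. Under (H1) and (H2′), we obtain

$$
\max_j|\alpha_j(C,\tau)-A_j|\le1\quad\Longrightarrow\quad\text{all optimal weights at }(C,\tau)\text{ screen}. \tag{7}
$$

Let $\eta=\eta(C)$ be the fraction of observations that $C$ misplaces, with its clusters labeled to minimize this fraction. Define

$$
\nu_n=\sqrt{\frac{\ln(nN)}n},\qquad \omega=\eta\ln\frac e\eta+\nu_n,\qquad D=\max\Big\{1,\ \max_{j,k,k'}|\mu_{kj}-\mu_{k'j}|\Big\}.
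$$

The function $\eta\ln(e/\eta)$, taken as zero at $\eta=0$, increases on $[0,1]$. Under (H3), $\nu_n\to0$. For continuous $j$, let $g_{kj}$ be the empirical variance of $\mu_{\phi_ij}$ over $i\in C_k$.

**Lemma 2** (Stability of the scores)**.** *Assume (H3) and (H4), and fix $0<\rho<\min_k\pi_k$. W.h.p., the following hold simultaneously for all partitions with every $n_k\ge\rho n$. The constant $c_0>0$ and the implied constants depend only on $K,\rho,\kappa,L$.*

*(i) For continuous $j$, the averages of $e_{ij}$ and $e_{ij}^2-1$ over each cluster are $O(\omega)$.*

*(ii) If $D\omega\le c_0$ and $j$ is categorical, then $\sigma_{kj}+\sigma_{k'j}\ge\kappa\|\delta_j\|/2$ for $k\ne k'$, and $\alpha_j(C)=A_j+O(\omega)$.*

*(iii) If $D\omega\le c_0$ and $j$ is continuous, then*

$$
\alpha_j(C)=\frac12+\frac1K\sum_k\max_{k'\ne k}\frac{(\mu_{kj}-\mu_{k'j})^2}{2(2+g_{kj}+g_{k'j})}+O(D^3\omega)=A_j+O(D^4\omega). \tag{8}
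$$

### 4.3. Screening Consistency

**Theorem 2** (Screening at accurate partitions)**.** *In the model of Section 3.3, assume (H1), (H2′), (H3) and (H4). There is $\eta_0>0$, depending only on $K,\pi,\kappa,L,D$, with the following property. W.h.p., all weights maximizing $F(C,\cdot,\cdot,\tau)$ screen, simultaneously for all $C$ with $\eta(C)\le\eta_0$ and all $\tau$ with $|\tau-\frac12|\le\eta_0$. If $K=2$, every $\tau\in(0,1)$ is allowed.*

The partition may depend on the data, and its error rate need not tend to zero. In particular, the theorem applies to the algorithm whenever its last weight update uses such a pair $(C,\tau)$.

For $K=2$, fix $0<\rho<\min_k\pi_k$. Call $C$ *admissible* if

$$
n_1,n_2\ge\rho n\qquad\text{and}\qquad\sigma_{1j}+\sigma_{2j}\ge\kappa\|\delta_j\|/2\ \text{ for all categorical }j.
$$

Given $\rho$ and $\kappa$, these constraints can be checked without knowing the classes.

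**Theorem 3** (Screening for a constrained maximizer)**.** *In the model of Section 3.3, let $K=2$ and assume (H1), (H2′), (H3) and (H4). There are $D_0>1$ and $c>0$, depending only on $\rho,\kappa,L,m,m'$, such that the following holds if $D\ge D_0$. W.h.p., every maximizer of (5) over admissible partitions has weights that screen and has error rate $\eta(\hat C)\le e^{1-cD}$.*

### 4.4. Illustrative Example

The restriction on $\tau$ in Theorem 2 cannot be dropped in general, even at $C^*$. Let $K=10$ and take four continuous signals. Across the classes, the first two have means $\Delta(0,1,\dots,1)$, the third has $10\Delta(0,1,\dots,1)$, and the fourth has $\Delta(1,0,\dots,0)$. For large $\Delta$, the metric parts of (H1) and (H2) hold with

$$
s_w=R(0.5,\,0.5,\,99.5,\,0.5)<1.0151.
$$

Take $C=C^*$ and $\tau=0.9$. As $n\to\infty$ and then $\Delta\to\infty$, the scores divided by $\Delta^2/4$ tend to $(1.64,\,1.64,\,164,\,0.36)$. Thresholding at the fourth score gives

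$$
R(1.28,\,1.28,\,163.64,\,0)>1.0155>s_w.
$$

Thresholding at the second largest score gives $R=1<s_w$. A threshold between these two therefore yields optimal weights, and it removes the fourth signal.

## 5. Conclusions

### 5.1. Summary of the Contribution

Conditions (H1)–(H3) do not imply screening. The objective can prefer a few extreme values of a noise variable, and the algorithm can split the sample along that variable. Under the conditions of Theorem 2, screening at an accurate partition follows from two short stability lemmas.

### 5.2. Limitations and Future Work

Theorem 2 assumes an accurate partition. Theorem 3 supplies one only for two well-separated classes, through a constrained problem for which we give no efficient algorithm.

More classes raise a further obstacle. For four classes with means $0,\Delta,2\Delta,3\Delta$, the true partition has limiting score $26\Delta^2/16+O(1)$. Splitting the first class at random and merging the middle two gives $27\Delta^2/16+O(1)$. The score can thus prefer a wrong partition at arbitrarily large separation. It would be useful to find a modified score that avoids this.

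## Appendix A. Proofs

We begin with a variance bound used in Theorems 1 and 3. Lemmas 1 and 2 are proved in Appendix A.4.

**Lemma A1** (Variance of a large cluster)**.** *Under (H3), w.h.p. every unstandardized continuous variable has empirical variance at least $1/20$ on every set of at least $n/2$ observations.*

**Proof.** Each such variable has density at most $0.4$. By the Dvoretzky–Kiefer–Wolfowitz inequality [10], an empirical distribution function has uniform error above $t$ with probability at most $2e^{-2nt^2}$. Hence w.h.p., for every variable, each interval of length $\ell$ contains at most $(0.4\ell+0.01)n$ observations.

If a set of at least $n/2$ observations has variance $v$, Chebyshev's inequality puts at least $3n/8$ of them in an interval of length $4\sqrt v$. Thus $1.6\sqrt v\ge0.365$, and $v\ge1/20$. □

### Appendix A.1. Proof of Theorem 1

**The hypotheses.** Once all levels have been observed, both nominal tables equal one off the diagonal. For these variables,

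$$
\bar\sigma_{1j}=\bar\sigma_{2j}=4\varepsilon-6\varepsilon^2,\qquad \bar\theta_{12j}=1-2\varepsilon+3\varepsilon^2,
$$

and the two class laws are at total variation distance $1-3\varepsilon$. As $\varepsilon\to0$, we have $\xi_1=\xi_2\sim1/\varepsilon$ and $\xi_3=\xi_4\sim1/(4\varepsilon)$. So (H2) holds for small $\varepsilon$. Condition (H1) says exactly that $s_w=1$ and $s_z=\sqrt2$, and (H3) is trivial.

By (2), $\tau$ plays no role. The estimates below hold w.h.p., uniformly over partitions. Let $t\le1/2$ be the proportion of the smaller cluster. Variables 1 and 2 have population variances $2$ and $1$.

**Part (a).** *The nominal scores are bounded.* Each of the three levels occurs at least $\varepsilon n/2$ times. One of the two clusters therefore contains two levels at least $\varepsilon n/4$ times each. Its dispersion is at least $\varepsilon^2/8$, so $\alpha_3,\alpha_4\le8/\varepsilon^2$.

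*The signal score is at most $(\frac12+o(1))\ln n$.* The squared gap between the cluster means is at most the total variance divided by $t(1-t)$. If $t\ge(\ln n)^{-1/2}$, then (4) and Lemma A1 give $\alpha_1=O(\sqrt{\ln n})$.

If $t<(\ln n)^{-1/2}$, deleting the smaller cluster changes the first two empirical moments by $o(1)$. This follows from the Cauchy–Schwarz inequality, since the fourth empirical moment is bounded. The larger cluster thus has mean $O(1)$ and variance $2+o(1)$. As $\max_i|x_{i1}|\le\sqrt{2\ln n}+O(1)$, we get $T_1\le(1+o(1))\ln n$. Now apply (4).

*The noise score reaches $(1+o(1))\ln n$.* Let one cluster consist of the two observations with the largest values of $x_{i2}$. Both values are $\sqrt{2\ln n}+o(1)$. Indeed, the number of values above $\sqrt{2\ln n}-u$ is binomial, with mean tending to zero for $u=0$ and to infinity for each $u>0$. By (3), the between-cluster dispersion is $(2+o(1))\ln n$, and the within-cluster dispersions sum to $2+o(1)$.

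Since $s_w=1$, the maximum of (5) at a given partition is $\max(\alpha_1,\alpha_2)+O(1)$. Every global maximizer must therefore have $\alpha_2>\alpha_1$, and hence $\hat w=(0,1)$.

**Part (b).** We use a classical fact about quantization. For a sample from $\mathcal N(0,I_2)$, the largest total between-cluster variance of a two-cluster partition tends almost surely to $2/\pi$. This holds because the optimal empirical quantization error converges to the population optimum [11,12]. An optimal two-point quantizer cuts the plane along a line, and the optimal scalar levels are $\pm\sqrt{2/\pi}$ [12,13].

Let $f$ be the standardized indicator of the smaller cluster. Let $G_j$ be its squared empirical correlation with variable $j$, which is the between-cluster variance of that variable after standardization. Step 1 maximizes

$$
H=w_1G_1+w_2G_2+H_0,
$$

where $H_0$ is the weighted between-cluster variance of the dummy columns. Their total variance is at most four times the fraction of observations outside level 2. That fraction tends to $3\varepsilon(1-\varepsilon)$, so $0\le H_0\le12\varepsilon$.

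We claim that there is an absolute constant $h\in(0,1/34]$ such that, for $\varepsilon\le h^2$,

$$
G_1+G_2\ge2/\pi-h\quad\Longrightarrow\quad\alpha_2>\alpha_1. \tag{A1}
$$

Let $a_1,a_2,b$ be the empirical covariances of $f$ with $e_{i1}$, $e_{i2}$ and $y_i=x_{i1}-e_{i1}$. Then $G_1=(a_1+b)^2/2+o(1)$ and $G_2=a_2^2+o(1)$. Moreover,

$$
a_1^2+a_2^2\le\min\{2/\pi+o(1),\ 6\sqrt t\},\qquad |b|\le\min\{1+o(1),\ 2\sqrt{\varepsilon/t}\}. \tag{A2}
$$

The first bound is the quantization fact. The second is Hölder's inequality, with $\mathbb E(e_{i1}^2+e_{i2}^2)^2=8<9$. The third uses $\operatorname{Var}y_i=1$. For the fourth, the covariance of an indicator with $y_i\ge0$ is at most the average of $y_i$ in absolute value. That average tends to $\sqrt{\varepsilon/(1-\varepsilon)}$.

Under the premise of (A1),

$$
0.6\le G_1+G_2\le\tfrac12+|a_1|+a_1^2+a_2^2+o(1).
$$

By (A2), $t$ is then bounded below by a positive absolute constant. Thus $b=O(h)$ and, with absolute implied constants,

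$$
2/\pi-h\le a_1^2/2+a_2^2+O(h)\le2/\pi-a_1^2/2+O(h).
$$

It follows that $G_1=O(h)$, and that $G_2\ge1/2$ for small $h$.

For a standardized variable, the squared gap between cluster means is $G_j/(t(1-t))$. The size-weighted average of the cluster variances is $1-G_j$. Therefore

$$
\frac{G_j}{1-G_j}\le T_j\le\frac{G_j}{t(1-G_j)}.
$$

So $T_1=O(h)$ and $T_2\ge1$. For small $h$, the asymptotic equality in (4) proves (A1).

Now let $w$ be $(1,1)/\sqrt2$ or $(0,1)$. Suppose that Step 1 returns a partition with

$$
H\ge w_2(2/\pi-h/2). \tag{A3}
$$

Then $G_1+G_2\ge(H-H_0)/w_2\ge2/\pi-h/2-17\varepsilon\ge2/\pi-h$. By (A1), the next weight vector is $(0,1)$.

Splitting by the sign of variable 2 gives $G_2\to2/\pi$, so exact $k$-means satisfies (A3). The first two iterations thus both return $w=(0,1)$. The two nominal scores coincide, so $z$ remains $(1,1)/\sqrt2$. The algorithm therefore stops.

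**Part (c).** Suppose that both starting observations have nominal level 2. Suppose also that their standardized continuous parts lie within $u$ of $(0,1)$ and $(0,-1)$, respectively. For either value of $w$ above, the first assignment agrees with the sign of the standardized variable 2, except where $|x_2|=O(u(1+|x_1|))$.

The limiting fraction of exceptions tends to zero with $u$. By the Cauchy–Schwarz inequality, a small fixed $u$ therefore gives $G_2\ge2/\pi-h/2$ for this assignment. Lloyd's steps never decrease $H$, so (A3) holds for this run and for the best run.

The fraction of starting pairs of this kind tends to a positive constant. With probability bounded away from zero, the first two iterations both use such a start. The algorithm then stops at $(0,1)$, as in part (b). □

### Appendix A.2. Proof of Theorem 2

Take $\rho=\min_k\pi_k/2$. If $\eta_0\le\rho/2$, then w.h.p. every partition with $\eta\le\eta_0$ has all $n_k\ge\rho n$. For small $\eta_0$ and large $n$, Lemma 2 gives $|\alpha_j(C)-A_j|\le1/2$ for all $j$ and all such $C$.

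We have $A_j\le\max\{\frac12+D^2/4,\ 1/\kappa\}$. After decreasing $\eta_0$, (2) therefore gives $|\alpha_j(C,\tau)-\alpha_j(C)|\le1/2$ for all permitted $\tau$. Apply (7). □

### Appendix A.3. Proof of Theorem 3

We work on the events of Lemmas 2 and A1. Constants depend only on $\rho,\kappa,L,m,m'$. We take $D$ large and then $n$ large. By (2) we may ignore $\tau$, and by Lemma 2 the partition $C^*$ is admissible. Write $D_j=|\mu_{1j}-\mu_{2j}|$, and let $\eta,\omega$ refer to a maximizer $\hat C$.

**A rough bound on $\eta$.** At an admissible partition, categorical scores are at most $2/\kappa$. For continuous $j$, Lemma 2(i) gives $|\bar x_{1j}-\bar x_{2j}|\le D_j+O(1)$. By (4) and Lemma A1,

$$
\alpha_j(\hat C)\le\frac12+\frac{(D_j+O(1))^2}{2(v_{1j}+v_{2j})}=O(1+D_j^2). \tag{A4}
$$

By (H1), the total weight is at most $\sqrt m+\sqrt{m'}$. So all variables other than the continuous signals contribute $O(1)$ to (5).

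The optimum is at least $D^2/4$, as we see by taking $C^*$ with unit weight on the strongest continuous variable. Some continuous signal $l$ therefore has $\hat w_l\alpha_l(\hat C)\ge D^2/(8m)$. By (A4), for some $c_1>0$,

$$
\hat w_l\ge c_1,\qquad D_l\ge c_1D,\qquad v_{1l}+v_{2l}=O(1).
$$

Put $g=g_{1l}+g_{2l}$. The triangle inequality for standard deviations and Lemma 2(i) give $g=O(1)$.

Let $u_k$ be the number of members of $C_k$ from its minority class, with ties broken arbitrarily. Then $g_{kl}\ge u_kD_l^2/(2n)$. If the two minority classes differ, $u_1+u_2\ge\eta n$. If they coincide, $u_1+u_2$ is the size of a whole class and is at least $\rho n$. Since $\rho,\eta\le1/2$, both cases give

$$
g\ge\rho\eta D_l^2. \tag{A5}
$$

Hence $\eta=O(D^{-2})$, and so $D\omega\le c_0$.

**A sharp bound on $\eta$.** Compare $\hat C$ with $C^*$, keeping the weights $(\hat w,\hat z)$. By Lemma 2, no score at $\hat C$ exceeds its value at $C^*$ by more than $O(D^3\omega)$. For variable $l$, (8) also gives a loss of $D_l^2g/(4(2+g))$. Optimality and (A5) yield, for some $c_2>0$,

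$$
0\le-c_2\eta D^4+O(D^3\omega).
$$

Thus $\eta D\le M(\eta\ln(e/\eta)+\nu_n)$ for a constant $M$.

Set $c=1/(2M)$. If $\eta>e^{1-cD}$, then $M\ln(e/\eta)<D/2$, so $De^{1-cD}\le2M\nu_n$. This is false for large $n$. Hence $\eta\le e^{1-cD}$, and $D^4\omega=O(D^5e^{-cD})+o(1)$. For large $D_0$, Lemma 2 puts every score within $1$ of $A_j$. Apply (7). □

### Appendix A.4. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** By continuity, there is $\lambda\in[0,\gamma]$ with $R(b_S-\lambda)=s$. Let $u$ equal $b-\lambda$ on $S$ and zero elsewhere. Then $u_j\ge\gamma$ on $S$, and $w^*=u/\|u\|_2$ lies in $W_s$ with $\|w^*\|_1=s$.

Suppose that a maximizer $w$ has $w_l=0$ for some $l\in S$. For $j\notin S$ we have $a_j\le3/2<a_l$. So $w_j=0$, since otherwise exchanging $w_j$ and $w_l$ would increase $a\cdot w$.

Thus $y=w^*-w$ is supported on $S$. It satisfies $\sum_jy_j\ge0$ and $\|y\|_2\ge w^*_l\ge\gamma/\|u\|_2$. Since $\|w\|_2\le1=\|w^*\|_2$, we also have $w^*\cdot y\ge\|y\|_2^2/2$. Together these give $u\cdot y\ge\gamma\|y\|_2/2$.

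On $S$, the vector $a$ is within $\sqrt m$ of $\frac12+\lambda+u$ in Euclidean norm. Therefore

$$
a\cdot y\ge(\tfrac12+\lambda)\sum_jy_j+u\cdot y-\sqrt m\,\|y\|_2\ge(\gamma/2-\sqrt m)\|y\|_2>0.
$$

This contradicts the optimality of $w$. □

**Proof of Lemma 2.** Fix a class $k$ and a variable $j$. Let $Y_i$ be $e_{ij}$ or $e_{ij}^2-1$ if $j$ is continuous, and $\mathbf 1\{x_{ij}=l\}-p_{kj}(l)$ for a level $l$ if $j$ is categorical.

*Class averages.* W.h.p., every class has at least $\rho n$ members. Given the classes, the $Y_i$ with $i\in C_k^*$ are independent and centered, with subexponential norms bounded by an absolute constant. By Bernstein's inequality [14, Corollary 2.8.3], their average exceeds $t\in(0,1]$ in absolute value with probability at most $2e^{-c'\rho nt^2}$, where $c'>0$ is absolute. A union bound over the $O(N)$ choices shows that w.h.p. all these averages are $O(\nu_n)$.

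*Misplaced observations.* We have $\mathbb E\exp(e_{ij}^2/4)=\sqrt2$, and there are at most $(en/u)^u$ sets of $u$ observations. By Markov's inequality and a union bound, with probability at least $1-1/n$,

$$
\sum_{i\in I}e_{ij}^2\le4|I|\ln\frac{\sqrt2\,en}{|I|}+4\ln(n^2N)\qquad\text{for all continuous }j\text{ and all }I\ne\emptyset.
$$

Let $I$ be the set of misplaced observations, so that $|I|=\eta n$. Since $|Y_i|\le1+e_{ij}^2$ in the continuous case and $|Y_i|\le1$ otherwise,

$$
\sum_{i\in I}|Y_i|=O(n\omega). \tag{A6}
$$

The sets $C_k$ and $C_k^*$ differ only within $I$. Hence the average of $Y_i$ over $C_k$ is $O(\omega)$. This proves (i).

*Categorical scores.* The same estimate shows that the vector $f_k$ of level frequencies in $C_k$ is $p_{kj}+O(\omega)$. Scale the table so that $\|\delta_j\|=1$, which changes no score. For every such table,

$$
\theta_{kk'j}=f_k^\top\delta_jf_{k'}=\bar\theta_{kk'j}+O(\omega),\qquad
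\sigma_{kj}=\frac{n_k}{n_k-1}f_k^\top\delta_jf_k=\bar\sigma_{kj}+O(\omega).
$$

For small $c_0$, (H4) makes each denominator in (1) at least $\kappa/2$. This proves (ii).

*Continuous scores.* On $C_k$, write $x_{ij}=\mu_{kj}+y_i+e_{ij}$. Here $y_i=\mu_{\phi_ij}-\mu_{kj}$ vanishes outside $I$, and $|y_i|\le D$. By (A6) and $\eta\le\omega$, the averages of $y_i$ and $y_ie_{ij}$ over $C_k$ are $O(D\omega)$. Together with (i), this gives

$$
\bar x_{kj}=\mu_{kj}+O(D\omega),\qquad v_{kj}=1+g_{kj}+O(D\omega).
$$

For small $c_0$, all $v_{kj}\ge1/2$. Substitution in (3) and (1) gives the first equality in (8). The second follows from $0\le g_{kj}\le\eta D^2/\rho$. □
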